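\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\xt}{\tilde x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gw}{\operatorname{gw}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\emph{#1}}\par\smallskip}

\title{Monotonicity of the SOCP error in noisy compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse solution of a noisy under-determined linear system is commonly estimated by second order cone programming (SOCP), that is, by minimizing the $\ell_1$ norm under a bound on the residual. For large Gaussian systems, Stojnic \cite{PrDep} computed the error as a function of the signal amplitude, and treated infinite amplitude as the worst case. We ask whether enlarging an entry of the unknown vector can ever make it easier to recover. We prove that it cannot: the $\ell_2$ error is stochastically nondecreasing in the magnitude of every entry. This holds exactly, in every dimension, for every rotationally invariant matrix ensemble, every noise independent of the matrix, and every convex constraint on the residual. It extends to the block $\ell_1$ norm and the nuclear norm, and it identifies least favorable signals in finite dimensions. For the signed SOCP the answer depends on the radius. The error increases with the amplitude when the radius covers the noise. For small radii the zero vector can be harder than every large signal by an arbitrarily large factor, even below the phase transition.
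\end{abstract}

\noindent\textbf{Index Terms: Noisy linear systems; SOCP; $\ell_1$-optimization; stochastic ordering; integral geometry.}

\section{Introduction}

Consider the problem of recovering $\xt\in\R^n$ from
\begin{equation}\label{eq:model}
y=A\xt+v,
\end{equation}
where $A$ is an $m\times n$ matrix and $v$ is noise. Typically $m<n$ and $\xt$ is $k$-sparse, meaning that at most $k$ of its entries are nonzero. When $v=0$ and $A$ is Gaussian, $\ell_1$-minimization recovers $\xt$ for $k$ proportional to $n$ \cite{Donoho}, and its success depends only on the signs of $\xt$. With noise one solves the SOCP
\begin{equation}\label{eq:socp}
\min_x\ \|x\|_1\quad\text{subject to}\quad \|y-Ax\|_2\le r .
\end{equation}
Let $w(\xt)$ be its solution minus $\xt$. Cand\`es, Romberg and Tao \cite{CRT} bounded $\|w(\xt)\|_2$ by a multiple of $r$, under a restricted isometry condition and for $r\ge\|v\|_2$.

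In the noisy problem the magnitudes of the entries matter. For Gaussian $A$ and $v$, with $m$ and $k$ proportional to $n\to\infty$, Stojnic computed the error for infinitely large entries \cite{Frame}, and then for entries of a common magnitude $x_{mag}$ \cite{PrDep}. The curves in \cite{PrDep} approach the former value, which is called the generic or worst-case error. They raise a question about the program itself. \emph{Can enlarging an entry of $\xt$ ever improve the distribution of the error?}

There are reasons to think that it might. For fixed $A$ and $v$, enlarging an entry can reduce the error (Section \ref{sec:example}). Moreover, all entries share one residual budget. An entry that is estimated as zero uses more of the budget as it grows, which changes the shrinkage of all the others. We show that nevertheless
\begin{equation}\label{eq:main}
|\xt_i|\le|\xt_i'|\ \text{ for all } i\quad\Longrightarrow\quad
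P(\|w(\xt)\|_2>\rho)\le P(\|w(\xt')\|_2>\rho)\ \text{ for all }\rho\ge0 .
\end{equation}
Here $m$, $n$, $r$ and the noise are arbitrary, no sparsity is needed, and $A$ only has to be rotationally invariant. The inequality is a case of a theorem about an arbitrary convex set in uniformly random orientation.

The closest earlier results concern denoising and the LASSO. The risk of scalar soft thresholding increases with the magnitude of the mean \cite{DJ}. Through the asymptotic reduction of the Gaussian LASSO to soft thresholding \cite{BM}, this leads to asymptotically least favorable signals for sparse classes \cite{DMM} and for $\ell_p$ and weak $\ell_p$ balls \cite{DJMM}. Small noise gives the worst normalized error in proximal denoising \cite{OH} and for the norm-constrained Gaussian LASSO \cite{OTH}. For the latter program with Haar matrices, the same was conjectured in \cite{TH}. Large signals are also used in the minimax lower bounds for \eqref{eq:socp} in \cite{BPY}. For random matrices, these arguments first evaluate or bound the error and then maximize the resulting expression. We compare two error distributions without evaluating either, which is why neither Gaussianity nor large dimensions are needed. We know of no earlier comparison of the form \eqref{eq:main}, even for Gaussian $A$ and $r=0$.

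The proof uses two classical ideas. Averaging minors of a curvature matrix over rotations is the usual route to kinematic formulas \cite{SW}. Our final symmetrization is in the spirit of Anderson's inequality \cite{Anderson}.

Section \ref{sec:general} proves \eqref{eq:main} and its block-sparse and low-rank versions. Section \ref{sec:signed} treats the signed SOCP, the second program studied in \cite{PrDep}. Section \ref{sec:disc} discusses the results.

\section{SOCP's dependence on the amplitudes -- general $x$}\label{sec:general}

We first restate the problem geometrically. We then differentiate with respect to $\xt$ and determine the sign of the averaged derivative. From now on $\|\cdot\|$ is the Euclidean norm and $B$ is its unit ball.

\subsection{Basic properties of the problem}\label{sec:basic}

Our only statistical assumption is that
\begin{equation}\label{eq:inv}
(AO,v)\ \text{ has the same law as }\ (A,v)\quad\text{for every orthogonal } n\times n \text{ matrix } O.
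\end{equation}
This holds when $v$ is deterministic or independent of $A$, and $A$ is standard Gaussian or has the form $A_0O$ with $A_0$ fixed and $O$ Haar distributed.

Divide the coordinates of $\R^n$ into blocks and arrange each block as a real matrix. Let $f(x)$ be the sum of the nuclear norms of the blocks of $x$. Blocks of size $1\times1$ give the $\ell_1$ norm, row blocks give the block $\ell_1$ norm, and a single block gives the nuclear norm. Write $\xt\preceq\xt'$ if each block of $\xt$ is the corresponding block of $\xt'$ times some number in $[-1,1]$. For a closed convex set $\mathcal C\subset\R^m$ consider
\begin{equation}\label{eq:gen}
\min_x\ f(x)\quad\text{subject to}\quad y-Ax\in\mathcal C .
\end{equation}
An infeasible instance is assigned infinite error.

The feasible error vectors form the set $K=\{w: v-Aw\in\mathcal C\}$, which does not depend on $\xt$. By \eqref{eq:inv} we may replace $A$ by $AO^T$, where $O$ is an independent Haar orthogonal matrix, and then condition on $(A,v)$. It is therefore enough to study
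\begin{equation}\label{eq:geo}
w(\xt)=\mathop{\rm argmin}_{w\in OK}f(\xt+w)
\end{equation}
for a fixed nonempty closed convex set $K$. We use the following known result, which builds on \cite{ELR}.

\begin{theorem}[{\cite[Section 2.3]{Schneider}}]\label{thm:elr}
Let $K_1,K_2\subset\R^n$ be nonempty compact convex sets. The rotations $O$ for which $OK_1$ and $K_2$ contain parallel segments lying in parallel supporting hyperplanes form a set of Haar measure zero.
\end{theorem}

\noindent\textbf{Remark:} It follows that the minimizer in \eqref{eq:geo} is almost surely unique. This is clear if the optimal value $c$ is zero. If $c>0$, a hyperplane separates $\xt+OK$ from $\{f\le c\}$, and the segment joining two minimizers would lie in both sets and in this hyperplane. Now apply Theorem \ref{thm:elr} to $K_2=\pm\{f\le1\}$ and to the sets $K\cap jB$, $j\in\mathbb N$, and their mirror images.

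\subsection{Monotonicity of the error}\label{sec:mono}

The derivation has four parts.

\step{1) Smoothing}

Almost surely the minimizer over $O(K\cap jB)$ equals $w(\xt)$ for large $j$, so we may assume that $K$ is compact. Choose convex bodies $K_\epsilon\supset K$ that tend to $K$ as $\epsilon\to0$ and whose support functions are smooth away from the origin \cite[Section 3.4]{Schneider}. Put $L=K_\epsilon+\epsilon B$. Let $\omega$ be independent of $O$, with a continuous radial density $\gamma$ supported in $\frac\epsilon2B$.

The sets $\omega+OL$ contain $OK$ and converge to it. Since $f$ is lower semicontinuous, every limit point of their minimizers is a minimizer over $OK$, and so almost surely equals $w(\xt)$. Stochastic order is preserved under weak limits. Hence we fix $\epsilon$ and let $w$ denote the minimizer over $\omega+OL$.

Set
\[
h(p)=\max_{w'\in OL}\ip{-p}{w'},\qquad R=R(p)=\nabla^2h(p)\qquad(p\ne0).
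\]
Then $-\nabla h(p)$ is the unique minimizer of $\ip p\cdot$ over $OL$. The function $h-\epsilon\|\cdot\|$ is convex. Thus $R$ is positive semidefinite with kernel spanned by $p$, and
\begin{equation}\label{eq:strong}
\ip{\nabla h(\bar p)-\nabla h(\bar p')}{\bar p-\bar p'}\ge\epsilon\|\bar p-\bar p'\|^2
\quad\text{for unit vectors }\bar p,\bar p'.
\end{equation}
Let $X(b)$ and $c(b)$ be the minimizer and the minimum of $f$ over $b+OL$, so that $w=X(\xt+\omega)-\xt$. On $-OL$ we have $X=0$. Elsewhere the optimality conditions say that $x$ is a minimizer exactly when
\begin{equation}\label{eq:kkt}
b=x+\nabla h(p),\qquad x\neq0,\qquad p\in\partial f(x).
\end{equation}
Note that $\ip px=f(x)>0$.

Take two solutions $(b,x,p)$ and $(b',x',p')$ of \eqref{eq:kkt}, with values $c$ and $c'$. The normalized vectors $\bar p,\bar p'$ are outer normals of $\{f\le1\}\subset B$ at $x/c$ and $x'/c'$. Hence $\ip{x/c-x'/c'}{\bar p-\bar p'}\ge0$, and so $\ip{x-x'}{\bar p-\bar p'}\ge-|c-c'|\,\|\bar p-\bar p'\|$. With \eqref{eq:strong} this gives
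\begin{equation}\label{eq:lip}
\epsilon\|\bar p-\bar p'\|\le\|b-b'\|+|c-c'| .
\end{equation}
In particular $b$ determines $x$ and $p$.

On the $\epsilon$-neighborhood of a segment of signals, $c(\cdot)$ is convex and bounded uniformly in $O$. It is therefore uniformly Lipschitz on the $\epsilon/2$-neighborhood. By \eqref{eq:kkt}, \eqref{eq:lip} and $\|X\|\le c$, so is $X$. Let $\varphi$ be bounded, nondecreasing and $C^1$. Since $\omega$ has a density, Rademacher's and Fubini's theorems show that the increment of $E\varphi(\|w\|^2/2)$ along a segment with velocity $u$ is the integral of
\begin{equation}\label{eq:D}
D(\xt,u)=E\Big[\varphi'(\|w\|^2/2)\,\ip{w}{(X'(\xt+\omega)-I)u}\Big].
\end{equation}
We will prove that $D(\xt,u)\ge0$ \emph{whenever $u$ is obtained from $\xt$ by keeping some blocks and setting the others to zero}. Where $X=0$, the inner product in \eqref{eq:D} almost surely equals $\ip\xt u\ge0$. It remains to treat $X\ne0$.

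\step{2) A change of variables}

Let $M$ be the manifold of vectors whose blocks have prescribed ranks, with total rank $d\ge1$. There are finitely many such manifolds. At $x\in M$ let $T$ be the tangent space, $N=T^\perp$ and $\nu=\dim N$. Let $s\in T$ be obtained from $x$ by replacing all nonzero singular values by $1$, so that $\|s\|^2=d$. The subdifferential is
\[
\partial f(x)=s+Z,\qquad Z=\{z\in N:\ \text{every block of $z$ has operator norm at most }1\}.
\]
Write $p=s+z$. We use \eqref{eq:kkt} to pass from $b$ to $(x,z)$. The map $(x,z)\mapsto b$ is smooth and injective, and the boundary of $Z$ accounts for a null set of $b$.

Under a variation of $(x,z)$ in which $x$ moves by $\delta\in T$, the vector $p$ moves by $H\delta+\delta'$, where $H:T\to T$ is linear and $\delta'\in N$. In an orthonormal frame of $N$, the vector $\delta'$ is the variation of the coordinates of $z$ plus a linear function of $\delta$. So the Jacobian with respect to $dx\,dz$ may be computed in the coordinates $(\delta,\delta')$.

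The map $H$ acts on each block separately. Consider an $n_1\times n_2$ block of rank $l$. Choose bases in which $x$ is diagonal with entries $\xi_1,\dots,\xi_l>0$ followed by zeros, and $p$ is diagonal with $l$ ones followed by the singular values $\zeta_j$ of $z$. Let $E_{ij}$ be the matrix units. A small symmetric perturbation of the leading $l\times l$ corner of $x$ leaves $s$ and $N$ unchanged. The remaining tangent directions arise by rotating $x$ and $p$ together, on the left and on the right. For example, equal or opposite rotations in the $(i,j)$ plane move $x$ and $p$ along $E_{ij}\pm E_{ji}$ at rates proportional to $x_{ii}\mp x_{jj}$ and $p_{ii}\mp p_{jj}$. Thus $H$ is symmetric, with eigenvalues
\begin{equation}\label{eq:eig}
\begin{array}{ll}
0 & \text{on symmetric matrices in the leading $l\times l$ corner},\\
2/(\xi_i+\xi_j) & \text{on } E_{ij}-E_{ji},\quad i<j\le l,\\
(1\mp\zeta_j)/\xi_i & \text{on } E_{ij}\pm E_{ji},\quad i\le l<j\le\min(n_1,n_2),\\
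1/\xi_i & \text{on the remaining $|n_1-n_2|$ entries of row or column } i\le l.
\end{array}
\end{equation}
In particular $H$ is positive semidefinite and $Hx=Hs=0$. For the $\ell_1$ norm, $H=0$.

Let $P_T$ be the orthogonal projection onto $T$ and let $Q=H\oplus I_N$. The differential of $(x,z)\mapsto b$ is $P_T+RQ$. Take an orthonormal eigenbasis $e_1,\dots,e_n$ of $Q$ in which each vector lies in one block, and in $T$ or in $N$. Let $J_N$ index the vectors in $N$, and put $\kappa_J=\prod_{j\in J}Q_{jj}$. Expanding by columns gives, for every matrix $Y$,
\begin{equation}\label{eq:expand}
\det(P_T+YQ)=\sum_{J\supset J_N}\kappa_J\det Y_{JJ}.
\end{equation}
For $Y=R$ all terms are nonnegative, and the term $J=J_N$ is positive because $p\notin N$. So the map is a local diffeomorphism, and
\[
X'-I=P_T(P_T+RQ)^{-1}-I=-RQ(P_T+RQ)^{-1}.
\]
With $w=x-\xt$ we have $\omega=w+\nabla h(p)$. The contribution of the event $\{X\in M\}$ to \eqref{eq:D} is therefore
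\begin{equation}\label{eq:contrib}
\int_M\varphi'(\|w\|^2/2)\int_Z E\big[\gamma(w+\nabla h(p))\,\Delta\big]\,dz\,dx ,
\end{equation}
where the expectation is over $O$ and, by the matrix determinant lemma and \eqref{eq:expand},
\begin{align}
\Delta&=-\det(P_T+RQ)\,\ip{w}{RQ(P_T+RQ)^{-1}u}\nonumber\\
&=-\sum_{J\supset J_N}\kappa_J\,\partial_\tau\det\big[(I+\tau uw^T)R\big]_{JJ}.\label{eq:Delta}
\end{align}
These determinants are affine in $\tau$. The integral \eqref{eq:contrib} converges absolutely, since the integrand in \eqref{eq:D} is bounded. We will show that the integral over $Z$ is nonnegative for each $x$. From here on $x$ and $w$ are fixed.

\step{3) Averaging over rotations}

Let $\Pi$ be the orthogonal projection onto $p^\perp$. The next lemma reduces the influence of $K$ to a list of nonnegative weights.

\begin{lemma}\label{lem:avg}
There are functions $\mu_\ell(p)\ge0$, $0\le\ell\le n$, such that for $|J|=\ell$
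\[
E\Big[\gamma(w+\nabla h(p))\,\partial_\tau\det[(I+\tau uw^T)R]_{JJ}\Big]
=\mu_\ell(p)\,\partial_\tau\det[(I+\tau uw^T)\Pi]_{JJ}.
\]
Each $\mu_\ell$ is a measurable function of $(\|p\|,\ip pw)$, is homogeneous of degree $-\ell$ in $p$, and is bounded on the unit sphere.
\end{lemma}

\begin{proof}
For $\ell=0$ and $\ell=n$ both derivatives vanish, and we put $\mu_\ell=0$. Otherwise choose an orthonormal basis $\theta_1,\dots,\theta_n$ with $\theta_n=p/\|p\|$ and $w\in\operatorname{span}(\theta_1,\theta_n)$. Consider the averaged exterior power
\[
\mathsf R=E\big[\gamma(w+\nabla h(p))\,\Lambda^\ell R\big],
\]
whose entries are the averaged $\ell\times\ell$ minors of $R$. Let $U$ be orthogonal and fix $p$ and $w$. Replacing $O$ by $UO$ replaces $\nabla h(p)$ by $U\nabla h(p)$ and $R$ by $URU^T$. As $\gamma$ is radial, $\mathsf R$ commutes with $\Lambda^\ell U$.

In the basis $\theta_I=\bigwedge_{i\in I}\theta_i$, all entries of $\mathsf R$ that involve the index $n$ vanish, because $Rp=0$. Two distinct $\ell$-subsets of $\{1,\dots,n-1\}$ differ in some index $i\ge2$. Taking for $U$ the sign change of $\theta_i$ shows that $\mathsf R$ is diagonal. Permuting $\theta_2,\dots,\theta_{n-1}$ shows that the diagonal entries with $1\in I$ and $n\notin I$ have a common value $\mu_\ell(p)\ge0$.

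Let $\iota_w$ denote contraction with $w$. It annihilates $\theta_I$ when $1,n\notin I$. Hence $\iota_w\mathsf R=\mu_\ell\,\iota_w\Lambda^\ell\Pi$. The identity now follows from
\[
\partial_\tau\det[(I+\tau uw^T)Y]_{JJ}=\ip{e_J}{u\wedge\iota_w(\Lambda^\ell Y)e_J}.
\]
The stated properties of $\mu_\ell$ follow from its definition, from invariance under orthogonal maps fixing $w$, and from the smoothness and homogeneity of $h$.
\end{proof}

Put $a=\ip sw$. Subscripts $J$ and $N$ on vectors denote orthogonal projections. Let $J\supset J_N$ have $\kappa_J>0$. The vectors $e_j$, $j\in J$, are then orthogonal to $\ker H$, which contains $x$ and $s$. So $p_J=z$ and $w_J=-\xt_J$. Since $\|p\|^2=d+\|z\|^2$, the matrix $\Pi_{JJ}=I-zz^T/\|p\|^2$ has adjugate $(dI+zz^T)/\|p\|^2$. Therefore
\begin{align*}
\partial_\tau\det[(I+\tau uw^T)\Pi]_{JJ}
&=\frac1{\|p\|^2}\Big(w_J-\frac{\ip wp}{\|p\|^2}z\Big)^T(dI+zz^T)\,u_J\\
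&=-\frac{d\,\ip{\xt_J}{u_J}+a\ip uz}{\|p\|^2}.
\end{align*}
Because $u$ consists of whole blocks of $\xt$, we have $\ip{\xt_J}{u_J}=\|u_J\|^2\ge\|u_N\|^2$. Define
\begin{equation}\label{eq:q}
q=\|u_N\|^2s+a\,u_N ,
\end{equation}
and let $W_j$ be the $j$-th elementary symmetric function of the eigenvalues of $H$. Lemma \ref{lem:avg} and \eqref{eq:Delta} give
\begin{equation}\label{eq:lower}
E\big[\gamma(w+\nabla h(p))\,\Delta\big]\ \ge\ \sum_{j=0}^{n-\nu}\frac{\mu_{\nu+j}(p)}{\|p\|^2}\,W_j\,\ip qp .
\end{equation}

\step{4) An inequality on the normal cone}

The factor $\ip qp$ can be negative, so we must integrate over $z$. Consider the cone
\[
\mathcal N=\{p=ts+z:\ t>0,\ z\in tZ\},
\]
on which
\begin{equation}\label{eq:coords}
\|p\|^2=t^2d+\|z\|^2,\qquad \ip pw=at-\ip{\xt}z,\qquad \ip qp=td\,\|u_N\|^2+a\ip uz .
\end{equation}
Extend $W_j$ to $\mathcal N$ homogeneously of degree $j$. Then $W_j$ is the coefficient of $\lambda^j$ in a product of factors of three kinds, obtained from \eqref{eq:eig} by pairing the two signs:
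\[
1+\frac{2\lambda t}{\xi_i+\xi_{i'}},\qquad 1+\frac{\lambda t}{\xi_i},\qquad
1+\frac{2\lambda t}{\xi_i}+\frac{\lambda^2(t^2-\zeta^2)}{\xi_i^2}.
\]
Thus $W_j$ is a polynomial with nonnegative coefficients in $t$ and the numbers $t^2-\zeta^2$, where $\zeta$ runs over the singular values of the blocks of $z$.

Each term on the right of \eqref{eq:lower} is now homogeneous of degree $-\nu-1$. Substituting $z=tz'$ shows that its integral over the slice $t=1$ equals its integral over $\mathcal N\cap\{0\le\log\|p\|\le1\}$ with respect to $dt\,dz$. The following lemma shows that this integral is nonnegative.

\begin{lemma}\label{lem:cone}
Let $G\ge0$ be bounded and measurable, with compact support in $(0,\infty)\times\R$. Then
\begin{equation}\label{eq:cone}
\int_{\mathcal N}G(\|p\|,\ip pw)\,W_j(p)\,\ip qp\,dt\,dz\ \ge\ 0 .
\end{equation}
\end{lemma}

\begin{proof}
The left side integrates $G$ against a locally finite signed measure, so we may assume that $G$ is smooth. Put
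\[
\Gamma(p)=\int_{\ip pw}^\infty G(\|p\|,\eta)\,d\eta .
\]
This is a smooth, compactly supported function of $(t,z)\in\R\times N$. For fixed $\|p\|$ it is nonincreasing in $\ip pw$. The vector field
\[
V=\ip uz\,\partial_t-td\,\ip{u_N}{\nabla_z}
\]
has zero divergence. By \eqref{eq:coords}, $V\|p\|^2=0$ and $V\ip pw=\ip qp$. The integrand in \eqref{eq:cone} is therefore $-W_j\,V\Gamma$.

List the singular values of all blocks of $z$ as $\zeta_1,\zeta_2,\dots$, in decreasing order within each block. Let $\chi:\R\to[0,1]$ be smooth and nondecreasing, and zero on $(-\infty,0]$. Set
\[
F=W_j\,\chi(t)\prod_i\chi(t^2-\zeta_i^2).
\]
The function $F$ is locally Lipschitz in $(t,z)$, nondecreasing in $t$, and nonincreasing in each $\zeta_i$. Integration by parts gives $-\int F\,V\Gamma=\int\Gamma\,VF$.

For almost every $z$ the singular values in each block are positive and distinct. Then $z=\sum_i\zeta_iZ_i$, where the $Z_i$ are the orthonormal rank one terms of the singular value decompositions, and $\nabla_z\zeta_i=Z_i$. Hence
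\[
VF=\sum_i\ip u{Z_i}\,F_i,\qquad F_i=\zeta_i\,\partial_tF-td\,\partial_{\zeta_i}F\ \ge\ 0 ,
\]
and $F_i$ depends only on $t$ and the singular values.

Fix $i$. The involution $z\mapsto z-2\zeta_iZ_i$ changes the sign of one left singular vector. It preserves Lebesgue measure, because the singular frames are Haar distributed given the singular values. It also preserves $F_i$ and $\|p\|$, sends $Z_i$ to $-Z_i$, and adds $2\zeta_i\ip\xt{Z_i}$ to $\ip pw$. Writing $p^*$ for the image of $p$, we get
\[
\int\Gamma\,\ip u{Z_i}F_i=\frac12\int\big(\Gamma(p)-\Gamma(p^*)\big)\ip u{Z_i}F_i .
\]
The number $\ip u{Z_i}$ is either zero or equal to $\ip\xt{Z_i}$. By the monotonicity of $\Gamma$, the last integrand is nonnegative. Sum over $i$ and let $\chi$ tend to the indicator of $(0,\infty)$. Dominated convergence gives \eqref{eq:cone}.
\end{proof}

We can now state the main result.

\begin{theorem}[Monotonicity; general $x$]\label{thm:main}
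Let $f$ be a sum of nuclear norms of blocks, and let $\xt\preceq\xt'$. Let $w$ be either the solution of \eqref{eq:geo} for a nonempty closed convex set $K$, or the error vector of \eqref{eq:gen} under assumption \eqref{eq:inv}. Then
\[
P(\|w(\xt)\|>\rho)\le P(\|w(\xt')\|>\rho)\qquad\text{for all }\rho\ge0 .
\]
In particular \eqref{eq:main} holds for the SOCP \eqref{eq:socp} with any $r\ge0$.
\end{theorem}

\begin{proof}
By Section \ref{sec:basic} and part 1), it suffices to treat the smoothed version of \eqref{eq:geo}. Changing the sign of a block is an orthogonal map that preserves $f$, so it preserves the law of $\|w\|$. We may thus assume that all multipliers lie in $[0,1]$, and raise them to $1$ one at a time. At interior points of each such segment, the velocity is a positive multiple of one block $u$ of the current signal. By \eqref{eq:contrib}, \eqref{eq:lower} and Lemma \ref{lem:cone}, the derivative \eqref{eq:D} is nonnegative there. Hence $E\varphi(\|w\|^2/2)$ does not decrease, for any bounded nondecreasing $C^1$ function $\varphi$. This is the claimed stochastic order.
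\end{proof}

\subsubsection{Least favorable signals}

Theorem \ref{thm:main} identifies the extremal signals in every dimension.

\begin{corollary}\label{cor}
Consider \eqref{eq:socp} under \eqref{eq:inv}, fix $\rho\ge0$, and put $\pi(\xt)=P(\|w(\xt)\|>\rho)$.
\begin{enumerate}
\item[(a)] The zero vector minimizes $\pi$ over $\R^n$.
\item[(b)] Among $k$-sparse vectors with $\|\xt\|_\infty\le x_{mag}$, those with $k$ entries of magnitude $x_{mag}$ maximize $\pi$. The maximum is nondecreasing in $x_{mag}$ and in $k$.
\item[(c)] Among all $k$-sparse vectors, every vector with $k$ entries of magnitude greater than $\rho$ maximizes $\pi$.
\item[(d)] Among vectors whose $i$-th largest magnitude is at most $Ci^{-1/p}$ for every $i$ (a weak $\ell_p$ ball), the vector $(Ci^{-1/p})_{i\le n}$ maximizes $\pi$.
\item[(e)] If $v=\sigma v_0$ and $r=\sigma r_0$, then $\|w(\xt)\|/\sigma$ is stochastically nonincreasing in $\sigma>0$.
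\end{enumerate}
\end{corollary}

\begin{proof}
The function $\pi$ is invariant under signed permutations, so (a), (b) and (d) follow from \eqref{eq:main}. For a vector as in (c), the function $\|\xt+w\|_1-\|\xt\|_1$ depends only on the signs of $\xt$ when $w$ is near the ball $\rho B$. Local minimizers are global and almost surely unique. Hence all such vectors have the same value of $\pi$, and every $k$-sparse vector is dominated by one of them. In (e), $w(\xt)/\sigma$ is the error for the signal $\xt/\sigma$ with noise $v_0$ and radius $r_0$.
\end{proof}

Parts (b) and (c) show that the equal magnitude signals of \cite{PrDep} and the generic signals of \cite{Frame} are exactly least favorable in their classes, for every radius. Part (a) makes lower bounds uniform in the signal. For example, take Gaussian $A$, Gaussian noise of variance $\sigma^2$, and $r=0$. Theorem 1 of \cite{WDY} gives $\|w\|^2=(1+o(1))\sigma^2/\log(n/m)$ with high probability for sufficiently sparse signals, in a range of dimensions with $n\gg m$. By (a), its lower bound holds in that range for every $\xt\in\R^n$.

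\subsubsection{An exactly solvable example}\label{sec:example}

Take $A=(\sin\theta,\cos\theta)$, $v=1$, $r=0$ and $\xt=(x_{mag},0)$. For $|\theta|<\pi/4$ the first entry is estimated as zero, and
\[
\|w\|^2=1+\frac{(x_{mag}+\sin\theta)^2}{\cos^2\theta}.
\]
For $\theta<0$ this initially decreases in $x_{mag}$. Random signed permutations of the columns do not restore monotonicity. The error is then constant at $x_{mag}=0$, and for small $x_{mag}>0$ it is smaller with probability $1/4$. So \eqref{eq:inv} cannot be weakened to invariance under signed permutations.

Now let $\theta$ be uniform, and note that $\|w\|=1/|\sin\theta|$ when $|\sin\theta|>|\cos\theta|$. Let $\rho=1/\cos\psi$ with $0<\psi<\pi/4$, and $x_{mag}=\rho\sin b$ with $0\le b\le\pi/2$. Then
\[
P(\|w\|\le\rho)=\frac1\pi\Big(2\psi+\operatorname{length}\big([-\psi-b,\psi-b]\cap[-\tfrac\pi4,\tfrac\pi4]\big)\Big).
\]
This is nonincreasing in $b$, as Theorem \ref{thm:main} requires. It is constant for $b\le\pi/4-\psi$, where the gains and losses cancel exactly.

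\section{SOCP's dependence on the amplitudes -- signed $x$}\label{sec:signed}

When $\xt\ge0$ is known in advance, one solves
\begin{equation}\label{eq:signed}
\min_x\ \|x\|_1\quad\text{subject to}\quad\|y-Ax\|_2\le r,\quad x\ge0 .
\end{equation}
Denote its error vector by $w_+(\xt)$. Feasibility now depends on $\xt$. For Gaussian systems, \cite{PrDep} singles out two regimes in which it holds with high probability at all amplitudes: a radius that exceeds the noise norm, and $m/n<1/2$. We show that monotonicity holds in the first regime and can fail badly in the second.

\subsection{Basic properties of the problem}

Let $f(x)=\sum_ix_i$ for $x\ge0$, and $f(x)=+\infty$ otherwise. Then \eqref{eq:signed} again reduces to \eqref{eq:geo}, and the condition $\|v\|\le r$ becomes $0\in K$. Assume that $0\in K$ and $\xt\ge0$.

Uniqueness follows from Theorem \ref{thm:elr} as before, with $\{f\le1\}$ now a simplex. Part 1) of Section \ref{sec:mono} also applies. Indeed, $\epsilon B\subset L$, so $\xt$ is an interior point of $b+OL$ whenever $\|b-\xt\|<\epsilon$. This justifies the optimality conditions \eqref{eq:kkt} and gives the bound $0\le c(b)\le f(\xt)$.

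In parts 2) and 3), $M$ is the set of nonnegative vectors with a given nonempty support, $s$ is the indicator of that support, $H=0$, and
\[
Z=\{z\in N:\ z_i\le1\text{ for all }i\}.
\]
The calculations are unchanged, and only the term $W_0=1$ remains in \eqref{eq:lower}. The proof of Lemma \ref{lem:cone} fails, however, because $Z$ is not symmetric.

\subsection{Monotonicity of the error}

The assumption $0\in K$ supplies a substitute for symmetry. If $\gamma(w+\nabla h(p))>0$, then $w$ minimizes $\ip p\cdot$ over a set $\omega+OL$ that contains $0$. Therefore
\begin{equation}\label{eq:support}
\mu_\nu(p)=0\quad\text{whenever}\quad\ip pw>0 .
\end{equation}

\begin{theorem}[Monotonicity; signed $x$]\label{thm:signed}
Assume \eqref{eq:inv}, and let $\xt\ge0$ and $\rho\ge0$. Then
\[
P\big(\|w_+(\lambda\xt)\|>\rho,\ \|v\|\le r\big)
\]
is nondecreasing in $\lambda\ge0$.
\end{theorem}

\begin{proof}
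Condition as in Section \ref{sec:basic}, on the event $\|v\|\le r$. We need $D(\xt,\xt)\ge0$ for every $\xt\ge0$. By \eqref{eq:lower} and \eqref{eq:support}, it suffices to prove \eqref{eq:cone} for $u=\xt$, $W_0=1$, and a function $G$ that vanishes when $\ip pw>0$.

Suppose that $a\ge0$. Wherever $G\ne0$, \eqref{eq:coords} gives $\ip\xt z\ge at\ge0$. Hence $\ip qp\ge0$ there.

Suppose that $a<0$. We may assume $q\ne0$. By \eqref{eq:q}, $q=\|\xt_N\|^2s+a\xt_N$ lies in the convex cone $\mathcal N$, and $\ip qw=0$. The reflection
\[
p\mapsto p-2\ip qp\,q/\|q\|^2
\]
preserves $\|p\|$, $\ip pw$ and the measure $dt\,dz$, and it reverses the sign of $\ip qp$. On $\mathcal N\cap\{\ip qp<0\}$ it adds a positive multiple of $q$, so it maps this set into $\mathcal N\cap\{\ip qp>0\}$. The negative part of the integral \eqref{eq:cone} is therefore at most its positive part.
\end{proof}

\noindent\textbf{Remark:} For $v\sim N(0,\sigma^2I)$ and $r=\sigma(\sqrt m+\tau)$ with $\tau>0$, we have $P(\|v\|>r)\le e^{-\tau^2/2}$. The tail probabilities of $\|w_+(\lambda\xt)\|$ are then monotone in $\lambda$ up to this additive error.

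\subsubsection{Small radii}

Without $0\in K$, monotonicity fails for a simple reason. With positive probability $OK$ misses the nonnegative orthant, so that $\xt=0$ gives an infeasible problem, while a large multiple of the all-ones vector never does. We now show that it also fails where feasibility is not in question.

For a standard normal $g$, let
\[
\alpha_w^+(\beta)=\min_{t\ge0}\big\{\beta(1+t^2)+(1-\beta)E(g-t)_+^2\big\}.
\]
This is the noiseless threshold for $m/n$ at sparsity $k/n=\beta$, called the signed fundamental characterization in \cite{PrDep}.

We use Gordon's inequality \cite{Gordon}, combined with Gaussian concentration, in the following form. Let $\mathsf A$ be a standard Gaussian matrix, let $S_1,S_2$ be compact subsets of the corresponding unit spheres, and let $\gw(S)=E\max_{b\in S}\ip{\mathbf g}b$ for a standard Gaussian vector $\mathbf g$. With probability at least $1-e^{-\tau^2/2}$,
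\begin{equation}\label{eq:gordon}
\min_{b_1\in S_1}\max_{b_2\in S_2}\ip{b_2}{\mathsf Ab_1}\ \ge\ \gw(S_2)-\gw(S_1)-\tau .
\end{equation}

\begin{theorem}[Reversal at small radii]\label{thm:fail}
Let $A$ be standard Gaussian and let $v\sim N(0,\sigma^2I)$, $\sigma>0$, be independent of $A$. Fix $\beta\in(0,1)$ with $\alpha_w^+(\beta)<1/2$, and a support $S$ of size $k=\lceil\beta n\rceil$. There is a constant $C_\beta$ with the following property. For every $\rho>0$ there are $\alpha\in(\alpha_w^+(\beta),1/2)$ and $r_0>0$ such that, for $m=\lfloor\alpha n\rfloor$ and $0\le r\le r_0\sigma\sqrt n$, with probability tending to one as $n\to\infty$:
\begin{enumerate}
\item[(a)] problem \eqref{eq:signed} is feasible for every $\xt\ge0$;
\item[(b)] $\|w_+(0)\|>\rho\sigma$;
\item[(c)] $\|w_+(\xt)\|\le C_\beta\sigma$ for every $\xt$ with support $S$ whose nonzero entries are at least $C_\beta\sigma$.
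\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha_0$ be the midpoint of $\alpha_w^+=\alpha_w^+(\beta)$ and $1/2$. Choose $\alpha\in(\alpha_0,1/2)$ so that
\[
2r_0:=\sqrt\alpha-\rho/\sqrt{2+2\rho^2}>0 .
\]
We apply \eqref{eq:gordon} four times with $\tau=n^{1/4}$. All statements below hold with probability tending to one, as do $\|v\|\le\sigma\sqrt n$ and $\|A\|_{op}\le2\sqrt n$.

(a) The nonnegative part of the unit sphere of $\R^n$ has width $\sqrt{n/2}+o(\sqrt n)$. The unit sphere of $\R^m$ has the smaller width $\sqrt{\alpha n}+o(\sqrt n)$. By \eqref{eq:gordon} for $A^T$, the convex cone $A\R^n_+$ lies in no half-space, and so equals $\R^m$. Thus $Aw=v$ has a solution $w\ge0$, and $\xt+w$ is feasible.

(b) The set of unit vectors $(w,\sigma)/\sqrt{\|w\|^2+\sigma^2}$ with $w\ge0$ and $\|w\|\le\rho\sigma$ has width at most $\rho\sqrt n/\sqrt{2+2\rho^2}+1$. By \eqref{eq:gordon} for the matrix $[-A,\ v/\sigma]$, every such $w$ satisfies $\|v-Aw\|\ge(2r_0-o(1))\sigma\sqrt n>r$. None of them is feasible when $\xt=0$.

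(c) Let $\mathcal K=\{w:w_i\ge0\text{ for }i\notin S\}$ and $c_1=\sqrt{(1+\beta)/2}-\sqrt{1/2}$. The unit vectors in $\mathcal K$ have width $\sqrt{(1+\beta)n/2}+o(\sqrt n)$. By \eqref{eq:gordon} for $A^T$, the convex set $A(\mathcal K\cap B)$ contains the centered ball of radius $c_1\sqrt n$. So there is $w_0\in\mathcal K$ with $Aw_0=v$ and $\|w_0\|\le\sigma/c_1$.

If the nonzero entries of $\xt$ are at least $\sigma/c_1$, then $\xt+w_0$ is feasible. Any optimal error $w$ then lies in $\mathcal K$ and satisfies $\sum_iw_i\le\sigma\sqrt n/c_1$. Subtract $\sigma\sqrt n/(c_1k)$ from each entry of $w$ on $S$. The resulting vector $w'$ satisfies
\[
w'\in\mathcal D=\Big\{b\in\mathcal K:\sum_ib_i\le0\Big\},\qquad \|w-w'\|\le\frac{\sigma}{c_1\sqrt\beta}.
\]
For a unit vector $b\in\mathcal D$ and $t\ge0$ we have $\ip{\mathbf g}b\le\ip{\mathbf g-t\mathbf 1}b$, which is at most the norm of the projection of $\mathbf g-t\mathbf 1$ onto $\mathcal K$. So the unit vectors in $\mathcal D$ have width at most $\sqrt{\alpha_w^+n}+o(\sqrt n)$. With $c_2=\sqrt{\alpha_0}-\sqrt{\alpha_w^+}$, inequality \eqref{eq:gordon} gives
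\[
c_2\sqrt n\,\|w'\|\le\|Aw'\|\le\|v\|+r+2\sqrt n\,\|w-w'\|\le2\sigma\sqrt n\Big(1+\frac1{c_1\sqrt\beta}\Big).
\]
Since $c_1$ and $c_2$ depend only on $\beta$, this proves (c).
\end{proof}

\section{Discussion}\label{sec:disc}

We examined how the SOCP error depends on the size of the unknown vector. For general $x$, larger entries are never easier to recover, in the sense of stochastic order. This is a property of the $\ell_1$ norm and of rotational invariance, and it does not depend on the noise, the spectrum of $A$, or the shape of the convex constraint. For the signed SOCP, large amplitudes are the worst case when the radius covers the noise. For small radii, the error at large amplitudes does not bound the worst-case error, even up to a constant depending on the sparsity level.

Several questions remain. For the nuclear norm, Theorem \ref{thm:main} scales a whole matrix, and we do not know whether the error is monotone in each singular value separately. Theorem \ref{thm:signed} likewise makes no claim about single entries. Our results do not transfer directly to the LASSO with a fixed penalty, because the radius matching that penalty depends on the data and on $\xt$. Finally, it would be interesting to characterize the norms for which the solution of \eqref{eq:geo} grows stochastically with the amplitude for every convex set $K$.

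\end{document}
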